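# Stationarity and Regularity of Compactly Indexed Collections of Sets. When Finite Subcollections Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** Kruger and López defined stationarity and regularity of an infinite collection of sets through its finite subcollections. We determine when these definitions describe the collection itself. The sets are closed subsets of a Banach space $X$ and depend inner semicontinuously on an index from a compact Hausdorff space $I$. Uniform regularity of the finite subcollections always implies regularity of the whole collection under continuous translations if and only if $X$ is Asplund or $I$ is scattered.

For such collections in Asplund spaces, the extremal principle and the fuzzy intersection rule therefore hold with finitely many Fréchet normals, one per index, and with errors measured in norm. Fritz John conditions follow for all local solutions of the corresponding optimization problems, without Lipschitz assumptions.

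If $X$ is separable and $I$ is a closed subset of the Cantor set, an extremal collection is separated by an integral of approximate Clarke normals. Finite sums suffice for all such collections if and only if $X$ contains no copy of $\ell_1$.

## 1 Introduction

In the standard model of semi-infinite and infinite programming, the constraints are indexed by a compact space and depend semicontinuously on the index. A basic task is to show that optimality can be detected by finitely many constraints at a time.

For finitely many nonconvex sets, the main tool is the *extremal principle* [1, 2]. Its version with Fréchet normals characterizes Asplund spaces [3], and quantitative forms are given in [4, 5].

Kruger and López [6, 7] extended this theory to infinite collections by imposing conditions uniformly over all finite subcollections. Their definitions do not involve the intersection of the whole collection. As a result, the intersection rule in [7] covers only *finitely normal* elements, and the optimality conditions cover only *finitely stationary* points. A minimizer need not be such a point [7, Example 6.1 and Remark 6.1], even in the standard model (Example 6.1 below). The rated extremal principles of [8] also presuppose a finite reduction, and the tangential ones of [9] concern countable systems in finite dimensions.

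Another line of research works with the supremum function. For compact index sets it goes back to [10, Theorem 2.8.2]; see also [11]. Estimates in Asplund spaces were obtained by Mordukhovich and Nghia [12] for uniformly Lipschitz data, and by Pérez-Aros [13] for lower semicontinuous data. They allow arbitrary index sets, but involve weak* closures. This is a real loss for separation statements, since in infinite dimensions every weak* neighborhood of zero contains unit vectors. The norm estimate in [13, Proposition 3.6] requires a *robust* minimum, which is again a finite reduction assumption. Infinite systems of convex sets are studied in [14].

This article answers the question behind [6, 7] for closed sets depending inner semicontinuously on a compact index: do the finite subcollections control the whole collection? By Theorem 4.1, they always do exactly when the space is Asplund or the index space is scattered. The theorem involves no dual objects, so it also characterizes Asplund spaces by a Helly-type property.

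In Asplund spaces, the finite reduction assumptions of [7] can therefore be removed for such collections. For separable spaces and index spaces contained in the Cantor set, we prove a separation theorem with measures, and show that finite sums suffice exactly in the absence of $\ell_1$.

The main idea in the Asplund case is to apply the Ekeland principle in the space of compact subsets of $X$. Each index moves along its own descent direction, and a pigeonhole argument keeps these directions weakly close to each other. The scattered case uses a gliding hump argument. The counterexample adapts the classical rough convex functions on non-Asplund spaces [15]. The passage from measures to finite sums rests on a theorem of Haydon [16], which is essentially the case of half-spaces.

Section 2 fixes notation and lists the results we quote. Section 3 proves a descent theorem for families of functions, and Section 4 deduces the main result. Section 5 deals with separable spaces. Sections 6 and 7 contain the calculus rules and optimality conditions.

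## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$. The closed unit balls are $\mathbb B$ and $\mathbb B^*$, and $B_r(x):=x+r\mathbb B$. The space $X\times\mathbb R$ carries the maximum norm. We write $N^F$ and $\partial^F$ for the Fréchet normal cone and subdifferential, and $N^C$ for the Clarke normal cone [2, 10].

The space $X$ is *Asplund* iff each of its separable subspaces has a separable dual. Compact spaces are assumed Hausdorff. A compact space is *scattered* iff each of its nonempty closed subsets has an isolated point.

**Definition 2.1** A collection $\boldsymbol\Omega=\{\Omega_i\}_{i\in I}$ of nonempty closed subsets of $X$ is *compactly indexed* iff $I$ is compact and $i\mapsto\Omega_i$ is inner semicontinuous, that is, $i\mapsto d(x,\Omega_i)$ is upper semicontinuous for each $x\in X$.

If $a=(a_i)$ belongs to the space $C(I,X)$, equipped with the maximum norm, then $\{\Omega_i-a_i\}$ is compactly indexed too. The epigraphs of proper lower semicontinuous functions $f_i$ form a compactly indexed collection whenever $I$ is compact and $i\mapsto f_i(x)$ is upper semicontinuous for each $x$.

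We use the following known results.

**(F1)** (Ekeland [17]) Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space $(M,d)$, and let $\varphi(z_0)<\infty$. Then there is a $z\in M$ with $\varphi(z)+d(z,z_0)\le\varphi(z_0)$ and $\varphi\ge\varphi(z)-d(\cdot,z)$.

**(F2)** (See [18]) A Banach space with separable dual has an equivalent norm which is continuously Fréchet differentiable off the origin. For each $\varepsilon>0$, a separable Banach space has a norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$ which is Gâteaux differentiable off the origin. Its derivative is norm-to-weak* continuous there.

**(F3)** (Michael [19]) An inner semicontinuous mapping from a closed subset of the Cantor set to the nonempty closed subsets of a complete metric space has a continuous selection.

**(F4)** (Haydon [16]) The space $X$ contains no isomorphic copy of $\ell_1$ if and only if the norm closed and weak* closed convex hulls of every weak* compact subset of $X^*$ coincide.

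**(F5)** (Pełczyński and Semadeni [20]) A compact space which is not scattered can be mapped continuously onto $[0,1]$.

## 3 Common Descent

The next theorem says that, if every finite subfamily can be decreased at a given rate, then so can the maximum of the whole family.

**Theorem 3.1** *Let $I\ne\emptyset$ be compact, $U\subset X$ be open and $\alpha>0$. Let $g_i:X\to\mathbb R$ $(i\in I)$ be 1-Lipschitz functions such that $i\mapsto g_i(x)$ is upper semicontinuous for each $x$, and put $g:=\max_{i\in I}g_i$. Assume that*

**(D)** *for any finite $J\subset I$, $r>0$ and points $y_i$ with $B_r(y_i)\subset U$ $(i\in J)$, there is a $u\in\mathbb B$ such that $g_i(y_i+ru)\le g_i(y_i)-\alpha r$ $(i\in J)$.*

*If $X$ is Asplund or $I$ is scattered, then there are no $\hat x\in U$ and $\beta\in[0,\alpha[$ such that*
$$g(x)\ge g(\hat x)-\beta\|x-\hat x\|\quad\forall x\in U.\tag{1}$$

*Proof* Suppose that (1) holds. Note that (D) forces $\alpha\le1$.

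**Case 1: $X$ is Asplund.** We may assume that $\hat x=0$ and $g(0)=0$. Put $\sigma:=(\alpha-\beta)/6$ and choose $\rho>0$ with $3\rho\mathbb B\subset U$. For a nonempty compact set $L\subset X$, define
$$g_i(L):=\min_{y\in L}g_i(y),\qquad G(L):=\max_{i\in I}g_i(L).$$
The function $i\mapsto g_i(L)$ is upper semicontinuous, being an infimum of such functions. Both $g_i(\cdot)$ and $G$ are 1-Lipschitz for the Hausdorff metric $h$.

*Step 1.* We construct a closed separable subspace $Y$ with the following property. For any nonempty compact $L\subset Y\cap\rho\mathbb B$, rational $r\in]0,\rho]$ and finite $J\subset I$, there is a $u\in\mathbb B\cap Y$ such that every $i\in J$ satisfies
$$g_i(L+ru)<G(L)-(\alpha-2\sigma)r.\tag{2}$$

Let $F\subset2\rho\mathbb B$ be finite and nonempty, and let $r\in]0,\rho]$. The sets
$$O_u:=\{i\in I\mid g_i(F+ru)<G(F)-(\alpha-\sigma)r\}\quad(u\in\mathbb B)$$
are open. Applying (D) with $y_i$ a minimizer of $g_i$ on $F$, we see that each finite subset of $I$ lies in one of them. Hence, for every $n$, the powers $O_u^n$ cover the compact space $I^n$. Choose a finite set $E(F,r,n)\subset\mathbb B$ of vectors $u$ giving a subcover.

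Put $Y_0:=\{0\}$. Let $Y_{k+1}$ be the rational linear span of $Y_k$ and of all the sets $E(F,r,n)$ with $F\subset Y_k\cap2\rho\mathbb B$ and $r$ rational. Each $Y_k$ is countable. Let $Y$ be the closure of their union.

Given $L$, $r$ and $J$, choose a finite subset $F$ of some $Y_k$ with $h(F,L)<\sigma r/2$. Then $F\subset2\rho\mathbb B$, and $J\subset O_u$ for some $u\in\mathbb B\cap Y_{k+1}$. The Lipschitz property of $g_i(\cdot)$ and $G$ gives (2).

*Step 2.* Since $Y^*$ is separable, (F2) provides an equivalent Fréchet smooth norm $|\cdot|\ge\|\cdot\|$ on $Y$. Put $\eta:=\sigma\rho/2$ and $\kappa(z):=(|z|^2+\eta^2)^{1/2}$. The function $\kappa$ is Lipschitz and continuously differentiable on $Y$.

Let $M$ be the set of pairs $(x,L)$, where $x\in Y\cap\rho\mathbb B$ and $L\subset Y$ is nonempty and compact. It is complete for the metric $(\beta+\sigma)\|x-x'\|+\sigma h(L,L')$. Consider the continuous function
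$$\Psi(x,L):=G(L)+\max_{y\in L}\kappa(y-x).$$
We have $\Psi(x,L)\ge g(x)\ge-\beta\|x\|$ and $\Psi(0,\{0\})=\eta$. By (F1), there is a pair $(x,L)\in M$ such that $\sigma\|x\|+\sigma h(L,\{0\})\le\eta$ and
$$\Psi(x',L')\ge\Psi(x,L)-(\beta+\sigma)\|x'-x\|-\sigma h(L',L)\quad\forall(x',L')\in M.\tag{3}$$
In particular, $x$ and $L$ lie in $(\rho/2)\mathbb B$.

*Step 3.* Since $\kappa'$ is continuous and $L$ is compact, there is a rational $r\in]0,\rho/2]$ such that
$$\kappa(z+w)\le\kappa(z)+\langle\kappa'(z),w\rangle+\sigma r\quad(z\in L-x,\ w\in Y,\ \|w\|\le2r).\tag{4}$$
The set $\kappa'(L-x)$ is norm compact in $Y^*$. Using a finite $(\sigma/4)$-net of it, we split $\mathbb B\cap Y$ into finitely many sets $C_1,\dots,C_n$ such that
$$|\langle\kappa'(z),u-u'\rangle|\le\sigma\quad(z\in L-x;\ u,u'\in C_k;\ k=1,\dots,n).\tag{5}$$

We claim that, for some $k$, every $i\in I$ satisfies (2) with some $u\in C_k$ depending on $i$. Otherwise, for each $k$, there is an index $i_k$ for which (2) fails for all $u\in C_k$. Step 1, applied to $J:=\{i_1,\dots,i_n\}$, would then give a vector of $\mathbb B\cap Y$ belonging to no $C_k$.

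Fix such a $k$. For each $u$, inequality (2) defines an open subset of $I$. By compactness, there is a finite set $E\subset C_k$ with
$$G(L+rE)<G(L)-(\alpha-2\sigma)r.$$
Choose $b\in E$, and put $x':=x+rb$ and $L':=L+rE$. Then $(x',L')\in M$. For $y\in L$ and $u\in E$, conditions (4) and (5) yield
$$\kappa(y+ru-x')=\kappa\big(y-x+r(u-b)\big)\le\kappa(y-x)+2\sigma r.$$
Thus $\Psi(x',L')<\Psi(x,L)-(\alpha-4\sigma)r$. On the other hand, (3) gives $\Psi(x',L')\ge\Psi(x,L)-(\beta+2\sigma)r$. This is a contradiction because $\alpha-4\sigma=\beta+2\sigma$.

**Case 2: $I$ is scattered.** For a nonempty compact $P\subset I$, put $g_P:=\max_{i\in P}g_i$. Call a finite family $\mathcal P$ of such sets *admissible* iff, for any finite $J\subset I$, $\gamma\in]0,\alpha[$ and ball $B_r(x)\subset U$, there is an $x'\in B_r(x)$ such that
$$g_P(x')\le g_P(x)-\gamma r\quad(P\in\mathcal P),\qquad g_i(x')\le g_i(x)-\gamma r\quad(i\in J).$$
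The empty family is admissible by (D). Call $P$ *good* iff $\mathcal P\cup\{P\}$ is admissible whenever $\mathcal P$ is. Since $g_{P\cup Q}=\max\{g_P,g_Q\}$, finite unions of good sets are good.

*Claim.* If $t\in P$ and all nonempty compact subsets of $P\setminus\{t\}$ are good, then $P$ is good.

Fix an admissible $\mathcal P$, and $J$, $\gamma$, $B_r(x)$ as above. Choose $\gamma'\in]\gamma,\alpha[$ and an integer $N\ge3/(\gamma'-\gamma)$. Put $s:=r/N$ and $c_k:=g_P(x)-k\gamma's$. We construct points $x_0:=x,x_1,\dots,x_N$ with $\|x_{k+1}-x_k\|\le s$ and
$$g_t(x_k)\le c_k,\qquad g_P(x_k)\le c_k+3s.\tag{6}$$

Given $x_k$ with $k<N$, the set $Q:=\{i\in P\mid g_i(x_k)\ge c_k+s\}$ is compact and does not contain $t$. So it is good or empty. Hence there is an $x_{k+1}\in B_s(x_k)$ at which each of the functions $g_t$, $g_i$ $(i\in J)$, $g_{P'}$ $(P'\in\mathcal P)$ and, if $Q\neq\emptyset$, $g_Q$ is smaller than at $x_k$ by at least $\gamma's$. For $i\in P\setminus Q$, we have
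$$g_i(x_{k+1})<c_k+2s\le c_{k+1}+3s.$$
This proves (6) for $k+1$.

At the last point, $g_P(x_N)\le g_P(x)-\gamma'r+3r/N\le g_P(x)-\gamma r$. The functions associated with $\mathcal P$ and $J$ have decreased by at least $\gamma'r$. The claim follows.

Let $O$ be the union of all open subsets of $I$ whose nonempty compact subsets are all good. A compact subset of $O$ is a finite union of compact subsets of such open sets, so it is good if nonempty. If $O\ne I$, take an isolated point $t$ of $I\setminus O$. Then $O\cup\{t\}$ is open, and its nonempty compact subsets are good by the claim. This contradicts $t\notin O$.

Hence $I$ is good and $\{I\}$ is admissible. Taking $x=\hat x$ and $\gamma>\beta$, we contradict (1). $\square$

## 4 Infinite Collections of Sets

Let $\bar x\in\bigcap_{i\in I}\Omega_i$, and let $\mathcal J$ be the family of nonempty finite subsets of $I$. We recall two constants from [6, 7].

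The constant $\hat\theta[\boldsymbol\Omega](\bar x)$ is the supremum of all $\alpha\ge0$ for which there is an $\varepsilon>0$ such that
$$\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap\rho\mathbb B\ne\emptyset\tag{7}$$
whenever $J\in\mathcal J$, $\rho\in]0,\varepsilon[$, $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $\|a_i\|\le\alpha\rho$.

The constant $\hat\eta^F[\boldsymbol\Omega](\bar x)$ is the supremum of all $\alpha\ge0$ for which there is an $\varepsilon>0$ such that
$$\Big\|\sum_{i\in J}x_i^*\Big\|\ge\alpha\sum_{i\in J}\|x_i^*\|\tag{8}$$
whenever $J\in\mathcal J$, $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$. One-point sets $J$ are excluded in the original definitions, which makes no difference.

The collection is called *uniformly regular* at $\bar x$ iff $\hat\theta[\boldsymbol\Omega](\bar x)>0$, and *approximately stationary* otherwise. For closed sets in an Asplund space, [7, Theorem 3.2] states that
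$$\hat\theta[\boldsymbol\Omega](\bar x)=\hat\eta^F[\boldsymbol\Omega](\bar x).\tag{9}$$

These notions concern finite subcollections only. The next definition concerns the whole collection. For finite $I$, it gives the conventional properties.

**Definition 4.1** A compactly indexed collection $\boldsymbol\Omega$ is

(i) *locally extremal* at $\bar x$ iff, for some $\rho>0$, there are $a\in C(I,X)$ of arbitrarily small norm with $\bigcap_{i\in I}(\Omega_i-a_i)\cap B_\rho(\bar x)=\emptyset$;

(ii) *$\alpha$-transversal* at $\bar x$, where $\alpha>0$, iff there is a $\delta>0$ such that
$$\alpha\,d\Big(x,\bigcap_{i\in I}(\Omega_i-a_i)\Big)\le\max_{i\in I}d(x+a_i,\Omega_i)\tag{10}$$
for all $x\in B_\delta(\bar x)$ and $a\in C(I,X)$ with $\|a\|\le\delta$.

**Theorem 4.1** *For a Banach space $X$ and a nonempty compact space $I$, the following assertions are equivalent.*

(a) *$X$ is Asplund or $I$ is scattered.*

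(b) *Every compactly indexed collection $\{\Omega_i\}_{i\in I}$ in $X$ is $\alpha$-transversal at a common point $\bar x$ whenever $0<\alpha<\hat\theta[\boldsymbol\Omega](\bar x)$.*

(c) *Every compactly indexed collection $\{\Omega_i\}_{i\in I}$ in $X$ which is locally extremal at a common point is approximately stationary there.*

*Proof* (a) ⇒ (b). Choose $\alpha<\alpha_1<\alpha_2<\hat\theta[\boldsymbol\Omega](\bar x)$, and let $\varepsilon$ correspond to $\alpha_2$ in (7). Put $\delta:=\varepsilon/(6+2/\alpha)$. For $x$ and $a$ as in (10), let $g_i:=d(\cdot+a_i,\Omega_i)$ and $g:=\max_ig_i$. Then $g(x)\le2\delta$. By (F1), there is an $\hat x$ with
$$g(\hat x)+\alpha\|\hat x-x\|\le g(x),\qquad g\ge g(\hat x)-\alpha\|\cdot-\hat x\|.$$
It suffices to show that $c:=g(\hat x)$ is zero.

Suppose that $c>0$. Let $U$ be the open ball with center $\hat x$ and radius $c/(4+4\alpha_2)$. The set $I':=\{i\mid g_i(\hat x)\ge c/2\}$ is compact, and $g=\max_{i\in I'}g_i$ on $U$. We verify (D) for $I'$ with the constant $\alpha_1$.

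Let $J\subset I'$ be finite and $B_r(y_i)\subset U$ $(i\in J)$. Then $r<\varepsilon$ and $g_i(y_i)>c/4>\alpha_2r$. Choose $\omega_i\in\Omega_i$ so that $z_i:=y_i+a_i-\omega_i$ satisfies
$$\|z_i\|\le g_i(y_i)+(\alpha_2-\alpha_1)r.$$
We have $\|z_i\|\le5c/4\le3\delta$ and $\|y_i-\bar x\|\le2\delta+2\delta/\alpha$, so $\omega_i\in B_\varepsilon(\bar x)$.

Put $b_i:=\alpha_2rz_i/\|z_i\|$. By (7), there is a $u\in\mathbb B$ with $\omega_i+b_i+ru\in\Omega_i$ $(i\in J)$. Therefore
$$g_i(y_i+ru)\le\|z_i-b_i\|=\|z_i\|-\alpha_2r\le g_i(y_i)-\alpha_1r.$$
So (D) holds, and Theorem 3.1 with $\beta:=\alpha$ gives a contradiction.

(b) ⇒ (c). Inequality (10) with $x=\bar x$ excludes local extremality.

(c) ⇒ (a). Suppose that $X$ is not Asplund and $I$ is not scattered. We construct a locally extremal, uniformly regular collection. Both properties are invariant under renorming, so we may take $X=X_0\times\mathbb R$, where $X_0$ has a closed separable subspace $Y$ with nonseparable dual.

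For some $\delta\in]0,1[$, the unit ball of $Y^*$ contains an uncountable $3\delta$-separated set. This ball is weak* compact and metrizable. After removing countably many points, we may therefore assume that the set has no weak* isolated points. Let $K$ be its weak* closure. Every nonempty relatively weak* open subset of $K$ contains an infinite $3\delta$-separated set. Hence it contains a point at distance greater than $\delta$ from any given norm compact set.

Let $R:X_0^*\to Y^*$ be the restriction map. By Zorn's lemma, there is a minimal weak* compact subset $\tilde K$ of the unit ball of $X_0^*$ with $R(\tilde K)=K$. If $W\ne\emptyset$ is relatively weak* open in $\tilde K$, then $R(W)$ contains the relatively open set $K\setminus R(\tilde K\setminus W)$, which is nonempty by minimality. Consequently,
$$\text{for each such }W\text{ and each norm compact }C\subset Y^*,\ \text{some }k\in W\text{ satisfies }d(Rk,C)>\delta.\tag{11}$$

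For $t\in K$ and $y\in X_0$, put
$$p_t(y):=\max\{\langle k,y\rangle\mid k\in\tilde K,\ Rk=t\},\qquad p(y):=\max_{k\in\tilde K}\langle k,y\rangle=\max_{t\in K}p_t(y).$$
These functions are 1-Lipschitz, and $p_t(y+u)=p_t(y)+\langle t,u\rangle$ for $u\in Y$. The function $t\mapsto p_t(y)$ is upper semicontinuous, because its upper level sets are images of compact sets under $R$.

The compact metrizable space $K$ is a continuous image of the Cantor set. So (F5) provides a closed set $I_0\ne I$ and a continuous surjection $\pi:I_0\to K$. Fix $j\in I\setminus I_0$ and define
$$\Omega_i:=\operatorname{epi}p_{\pi(i)}\quad(i\in I_0),\qquad\Omega_j:=\{(y,s)\mid s\le p(y)\},\qquad\Omega_i:=X\quad\text{otherwise}.$$
This collection is compactly indexed, and all its sets contain $0$. Let $\psi:I\to[0,1]$ be continuous, with $\psi=0$ on $I_0$ and $\psi(j)=1$. For every $\tau>0$, the translations $(0,\tau\psi(i))$ make the intersection empty. So the collection is locally extremal at $0$.

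It remains to verify (7) with $\alpha:=\delta/10$. Enlarging $J$, we may assume that it contains $j$ and meets $I_0$. Write $\omega_i=(y_i,s_i)$ and $a_i=(a_i',a_i'')$, and let $C:=\operatorname{co}\pi(J\cap I_0)$. By (11), there is a $k\in\tilde K$ with $\langle k,y_j\rangle>p(y_j)-\alpha\rho$ and $d(Rk,C)>\delta$. Weak* separation gives a $u\in Y$ with $\|u\|=\rho/2$ and
$$\langle k,u\rangle\ge m+5\alpha\rho,\qquad\text{where }m:=\max_{t\in C}\langle t,u\rangle.$$
Put $s:=m+2\alpha\rho$. Then $\|(u,s)\|\le\rho$, and
$$p_{\pi(i)}(y_i+a_i'+u)\le s_i+\alpha\rho+m\le s_i+a_i''+s\quad(i\in J\cap I_0),$$
$$p(y_j+a_j'+u)\ge p(y_j)+m+3\alpha\rho\ge s_j+a_j''+s.$$
Thus $(u,s)$ belongs to the intersection in (7). $\square$

Combining Theorem 4.1 with (9), we obtain the extremal principle for the whole collection.

**Corollary 4.1** *Let $X$ be Asplund, $\boldsymbol\Omega$ be compactly indexed and $\bar x\in\bigcap_{i\in I}\Omega_i$.*

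(i) *$\boldsymbol\Omega$ is $\alpha$-transversal at $\bar x$ whenever $0<\alpha<\hat\eta^F[\boldsymbol\Omega](\bar x)$.*

(ii) *If $\boldsymbol\Omega$ is locally extremal at $\bar x$, then, for any $\varepsilon>0$, there exist $J\in\mathcal J$, $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i\in J)$ such that*
$$\sum_{i\in J}\|x_i^*\|=1\quad\text{and}\quad\Big\|\sum_{i\in J}x_i^*\Big\|<\varepsilon.\tag{12}$$

Each index contributes only one normal to (12). This matters: if repetitions were allowed, any collection containing a hyperplane through $\bar x$ would satisfy (12).

**Remark 4.1** If $I$ is totally disconnected, then the bound in Theorem 4.1(b) is exact for every collection. Indeed, let (10) hold, let $\alpha'<\alpha$, and take data as in (7), with $\|a_i\|\le\alpha'\rho$ and $\varepsilon$ small. Choose disjoint clopen neighborhoods of the indices $i\in J$ on which $d(\omega_i,\Omega_{(\cdot)})<(\alpha-\alpha')\rho$. Apply (10) at $\bar x$ to the translation equal to $\omega_i-\bar x+a_i$ on these neighborhoods and to $0$ elsewhere. This gives (7), and so $\hat\theta[\boldsymbol\Omega](\bar x)\ge\alpha$.

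**Remark 4.2** Continuity of the translations cannot be dropped. In $c_0$, take $I=\mathbb N\cup\{\infty\}$, $\Omega_n:=\{x\mid x_n=0\}$ and $\Omega_\infty:=c_0$. This collection is compactly indexed and uniformly regular at $0$. However, $\bigcap_n(\Omega_n-\tau e_n)=\emptyset$ for all $\tau>0$.

## 5 Separation in Separable Spaces

Outside Asplund spaces, finite subcollections may fail to detect extremality. When $X$ is separable and $I$ is contained in the Cantor set, a measure on the index space always detects it. Integrals below are understood in the weak* sense.

**Theorem 5.1** *Let $X$ be separable and $\boldsymbol\Omega$ be compactly indexed by a closed subset $I$ of the Cantor set. Suppose that $x^\circ\in X$ and $\alpha,\rho>0$ satisfy*
$$\max_{i\in I}d(x^\circ,\Omega_i)<\alpha\rho\quad\text{and}\quad\bigcap_{i\in I}\Omega_i\cap B_\rho(x^\circ)=\emptyset.$$
*Then, for any $\varepsilon>0$, there exist a compact set $K\subset I$, a Borel probability measure $\mu$ on $K$, a continuous mapping $K\ni i\mapsto x_i\in\Omega_i\cap B_{(1+\alpha)\rho}(x^\circ)$ and a weak\* continuous mapping $K\ni i\mapsto x_i^*\in X^*$ such that*
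$$1\le\|x_i^*\|\le1+\varepsilon,\quad d\big(x_i^*,N^C_{\Omega_i}(x_i)\big)\le\varepsilon\quad(i\in K),\qquad\Big\|\int_Kx_i^*\,d\mu(i)\Big\|<\alpha.$$

*Proof* Decreasing $\varepsilon$, choose $\beta<\alpha$ and $c$ with $(1+\varepsilon)\max_id(x^\circ,\Omega_i)<c<\beta\rho$. Let $|\cdot|$ be the Gâteaux smooth norm from (F2), and let $\nabla(z)$ denote its derivative at $z\ne0$. Then $1\le\|\nabla(z)\|\le1+\varepsilon$.

Let $S\subset C(I,X)$ be the set of continuous selections of $i\mapsto\Omega_i$. Replacing one set by one of its points preserves inner semicontinuity. So, by (F3), $\Omega_i=\{s(i)\mid s\in S\}$ for each $i$. As $S$ is separable, it contains a dense sequence $(s_n)$ in which every term occurs infinitely often.

Put $z_1:=x^\circ$. Applying (F3) to the closures of the sets $\{y\in\Omega_i\mid|z_1-y|<c\}$, we obtain $y_1\in S$ with $\max_i|z_1-y_1(i)|\le c$.

*Step 1.* Given $z_n\in X$ and $y_n\in S$, consider the continuous function
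$$\Delta_n(i):=|z_n-y_n(i)|-|z_n-s_n(i)|-\varepsilon\|s_n(i)-y_n(i)\|.$$
Choose a clopen set $P_n$ with $\{\Delta_n\ge1/n\}\subset P_n\subset\{\Delta_n>0\}$. Let $y_{n+1}$ equal $s_n$ on $P_n$ and $y_n$ elsewhere. Writing $V_n(z):=\max_i|z-y_n(i)|$, use (F1) to find $z_{n+1}$ such that
$$V_{n+1}(z_{n+1})+\beta\|z_{n+1}-z_n\|\le V_{n+1}(z_n),\qquad V_{n+1}\ge V_{n+1}(z_{n+1})-\beta\|\cdot-z_{n+1}\|.\tag{13}$$

The numbers $m_n:=V_n(z_n)$ satisfy $m_{n+1}+\beta\|z_{n+1}-z_n\|\le m_n$. Hence $m_n\downarrow m$ and $z_n\to z$, with $m+\beta\|z-x^\circ\|<\beta\rho$. Moreover, $\tau_n:=\sum_{k\ge n}|z_{k+1}-z_k|\to0$.

Put $w_n(i):=|z_n-y_n(i)|+\tau_n$. By the choice of $P_n$, we have $w_{n+1}(i)+\varepsilon\|y_{n+1}(i)-y_n(i)\|\le w_n(i)$. Therefore
$$\varepsilon\|y_n(i)-y_k(i)\|\le w_k(i)-w_n(i)\quad(k\le n).\tag{14}$$
It follows that $y_n(i)$ converges to some $x_i\in\Omega_i$, and $w_n(i)\downarrow|z-x_i|\le m$. Since $z\in B_\rho(x^\circ)$, the point $z$ is not common to all the sets. So $m>0$.

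*Step 2.* For every $i\in I$,
$$|z-\omega|+\varepsilon\|\omega-x_i\|\ge|z-x_i|\quad\forall\omega\in\Omega_i.\tag{15}$$
Otherwise, (15) fails for some $\omega=s(i)$, where $s=s_n$ for infinitely many $n$. Along these $n$, the numbers $\Delta_n(i)$ have a positive limit. Thus $y_{n+1}(i)=\omega$ infinitely often and $x_i=\omega$, which is absurd.

The set
$$K:=\{i\mid|z-x_i|=m\}=\bigcap_n\{w_n\ge m\}$$
is a decreasing intersection of nonempty compact sets. By (14), $\varepsilon\|x_i-y_k(i)\|\le m_k+\tau_k-m$ for $i\in K$. Hence $i\mapsto x_i$ is continuous on $K$, and $x_i^*:=\nabla(z-x_i)$ is weak* continuous there. Also, $\|x_i-x^\circ\|\le m+\|z-x^\circ\|<(1+\alpha)\rho$.

For $i\in K$, condition (15) gives $\langle x_i^*,v\rangle\le\varepsilon\|v\|$ for all $v$ in the contingent cone to $\Omega_i$ at $x_i$. In particular, this holds on the Clarke tangent cone. The latter cone is convex, so $x_i^*\in N^C_{\Omega_i}(x_i)+\varepsilon\mathbb B^*$.

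*Step 3.* Fix $u\in X$. By (13) and the formula for the directional derivative of a maximum of convex functions, for each $n\ge2$ there is an $i_n\in I$ with
$$|z_n-y_n(i_n)|=m_n,\qquad\langle\nabla(z_n-y_n(i_n)),u\rangle\ge-\beta\|u\|.$$
Pass to a subsequence with $i_n\to i$. For $k\le n$, we have $w_k(i_n)\ge w_n(i_n)\ge m$, so $i\in K$. By (14) and the continuity of $y_k$,
$$\limsup_n\|y_n(i_n)-x_i\|\le2(m_k+\tau_k-m)/\varepsilon\quad\text{for every }k.$$
Hence $y_n(i_n)\to x_i$, and $\langle x_i^*,u\rangle\ge-\beta\|u\|$.

The integrals $\int_Kx_i^*\,d\mu(i)$, taken over all probability measures $\mu$ on $K$, form a weak* compact convex set. We have shown that no $u\in X$ strictly separates this set from $\beta\mathbb B^*$. So the two sets meet. $\square$

**Corollary 5.1** *For a separable Banach space $X$, the following assertions are equivalent.*

(a) *$X$ contains no isomorphic copy of $\ell_1$.*

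(b) *Assertion* (ii) *of Corollary 4.1 holds, with $N^C$ in place of $N^F$, for every collection in $X$ which is compactly indexed by a closed subset of the Cantor set.*

*Proof* (a) ⇒ (b). Take small $\alpha,\rho,\varepsilon'>0$, and a translation $a$ as in Definition 4.1(i) with $\|a\|<\alpha\rho$. Apply Theorem 5.1 to $\{\Omega_i-a_i\}$ with $x^\circ:=\bar x$ and $\varepsilon'$. By (F4), there is a finite convex combination with $\|\sum_{i\in J}\lambda_ix_i^*\|<\alpha$. Choose $n_i\in N^C_{\Omega_i}(x_i+a_i)$ with $\|n_i-x_i^*\|\le2\varepsilon'$. Then
$$\Big\|\sum_{i\in J}\lambda_in_i\Big\|<\alpha+2\varepsilon',\qquad\sum_{i\in J}\|\lambda_in_i\|\ge1-2\varepsilon'.$$
Normalizing gives (12).

(b) ⇒ (a). Let $X$ contain $\ell_1$. By (F4) and a translation, there is a weak* compact set $A\subset X^*$ whose weak* closed convex hull contains $0$, while $c:=d(0,\operatorname{co}A)>0$. Let $i\mapsto k_i$ be a weak* continuous mapping of the Cantor set onto $A$. As $k_i\ne0$, the half-spaces $\Omega_i:=\{x\mid\langle k_i,x\rangle\le0\}$ form a compactly indexed collection.

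Choose a locally constant $a$ with $\langle k_i,a_i\rangle>0$ for all $i$. For $\tau>0$, a common point $x$ of the sets $\Omega_i-\tau a_i$ would satisfy $\max_{k\in A}\langle k,x\rangle<0$, which is impossible. So the collection is locally extremal at $0$.

Its normals have the form $\lambda_ik_i$ with $\lambda_i\ge0$, and $\|\sum\lambda_ik_i\|\ge c\sum\lambda_i$. Since $A$ is bounded, (12) fails for small $\varepsilon$. $\square$

Corollary 4.1 holds for every compact index space. Theorem 5.1 fails for an interval.

**Example 5.1** Let $X=C[0,1]$, $I=[0,1]$ and $\tau>0$. Put
$$\Omega_0:=\{x\mid x(0)\ge\tau\},\qquad\Omega_1:=\{x\mid x(1)\le-\tau\},\qquad\Omega_t:=\{x\mid|x(t)|\ge\tau\}\quad(0<t<1).$$
This collection is compactly indexed, and $d(0,\Omega_t)=\tau$ for all $t$. Its intersection is empty by the intermediate value theorem.

All Clarke normals to $\Omega_t$ are multiples of the Dirac measure $\delta_t$. Suppose that $x_t^*$ and $\mu$ are as in Theorem 5.1, and let $c_t$ be the mass of $x_t^*$ at $t$, which is a Borel function of $t$. Then $\|x_t^*-c_t\delta_t\|\le\varepsilon$ and $|c_t|\ge1-\varepsilon$. Hence
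$$\Big\|\int x_t^*\,d\mu\Big\|\ge\int|c_t|\,d\mu-\varepsilon\ge1-2\varepsilon.$$
So the conclusion fails for $x^\circ=0$, $\rho=1$ and $\tau<\alpha<1-2\varepsilon$.

## 6 Normals to Infinite Intersections and Maximum Rule

In this section and the next, $X$ is Asplund. The conclusions of the following theorem were obtained in [7, Corollaries 4.2 and 4.3(ii)] for finitely normal elements. For compactly indexed collections, they hold for all Fréchet normals.

**Theorem 6.1** *Let $\boldsymbol\Omega$ be compactly indexed, $\bar x\in\Omega:=\bigcap_{i\in I}\Omega_i$, $x^*\in N^F_\Omega(\bar x)$ and $\varepsilon>0$.*

(i) *There exist $J\in\mathcal J$, $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i\in J)$ and $\lambda\ge0$ such that*
$$\lambda+\sum_{i\in J}\|x_i^*\|=1\quad\text{and}\quad\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|<\varepsilon.\tag{16}$$

(ii) *If $\hat\eta^F[\boldsymbol\Omega](\bar x)>0$, then* (16) *can be replaced by $\|x^*-\sum_{i\in J}x_i^*\|<\varepsilon$.*

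*Proof* (i) If $x^*=0$, take $\lambda=1$ and zero normals. Otherwise, choose $v$ with $\langle x^*,v\rangle=1$. Adjoin to the collection the half-space $H:=\{x\mid\langle x^*,x-\bar x\rangle\ge0\}$, with an isolated index.

Suppose that the enlarged collection is $\alpha$-transversal at $\bar x$. Replacing $H$ by $H+sv$, we obtain, for all small $s>0$, points $x_s\in\Omega$ with
$$\langle x^*,x_s-\bar x\rangle\ge s,\qquad\|x_s-\bar x\|\le2s\|v\|/\alpha.$$
This contradicts $x^*\in N^F_\Omega(\bar x)$.

By Corollary 4.1(i), the constant $\hat\eta^F$ of the enlarged collection is therefore zero. The normals to $H$ have the form $-\lambda x^*$ with $\lambda\ge0$. Hence there are normals $x_i^*$ at points of $B_\varepsilon(\bar x)$ and a $\lambda\ge0$ with
$$\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|<\frac{\varepsilon}{1+\|x^*\|}\Big(\lambda\|x^*\|+\sum_{i\in J}\|x_i^*\|\Big).$$
Dividing by $\lambda+\sum_{i\in J}\|x_i^*\|>0$ gives (16).

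(ii) Fix $0<\alpha<\hat\eta^F[\boldsymbol\Omega](\bar x)$, and apply (i) with a small $\varepsilon'\le\alpha/2$. By (8), $\alpha(1-\lambda)\le\lambda\|x^*\|+\alpha/2$. So $\lambda\ge\alpha/(2\alpha+2\|x^*\|)$, a bound independent of $\varepsilon'$. It remains to divide the inequality in (16) by $\lambda$. $\square$

Applied to epigraphs, Theorem 6.1 describes all Fréchet subgradients, ordinary and singular, of the supremum of lower semicontinuous functions that depend upper semicontinuously on a compact index. We state the Lipschitz case, which has the simplest form.

**Corollary 6.1** *Let $I$ be compact, and let $f_i:X\to\mathbb R\cup\{+\infty\}$ $(i\in I)$ be lower semicontinuous on $X$ and uniformly Lipschitz near $\bar x$. Suppose that $i\mapsto f_i(x)$ is upper semicontinuous for each $x$, and put $f:=\sup_if_i$. Then, for any $x^*\in\partial^Ff(\bar x)$ and $\varepsilon>0$, there exist $J\in\mathcal J$, $x_i\in B_\varepsilon(\bar x)$, $x_i^*\in\partial^Ff_i(x_i)$ and $\lambda_i>0$ $(i\in J)$ such that*
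$$|f_i(x_i)-f(\bar x)|\le\varepsilon\quad(i\in J),\qquad\sum_{i\in J}\lambda_i=1,\qquad\Big\|x^*-\sum_{i\in J}\lambda_ix_i^*\Big\|<\varepsilon.$$

*Proof* Let $l$ be a common Lipschitz modulus. A Fréchet normal $(z_i^*,-\lambda_i)$ to $\operatorname{epi}f_i$ at a point $(x_i,\mu_i)$ near $(\bar x,f(\bar x))$ satisfies $\lambda_i\ge0$ and $\|z_i^*\|\le l\lambda_i$. If $\lambda_i>0$, then $\mu_i=f_i(x_i)$ and $z_i^*/\lambda_i\in\partial^Ff_i(x_i)$.

Thus the epigraphs satisfy (8) with $\alpha=1/(1+l)$. By Theorem 6.1(ii), $(x^*,-1)$ is approximated in norm by sums $\sum_{i\in J}(z_i^*,-\lambda_i)$. Discard the terms with $\lambda_i=0$ and divide by $\sum_{i\in J}\lambda_i$, which is close to $1$. $\square$

**Remark 6.1** An arbitrary family of functions with a common Lipschitz modulus on $X$ and finite supremum $f$ can be compactified. The pointwise closure of $\{f_i\mid f_i(\bar x)\ge f(\bar x)-1\}$ is compact, and its supremum equals $f$ near $\bar x$. So Corollary 6.1 applies to any index set, provided that pointwise limits of the given functions are admitted.

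**Example 6.1** Let $X=\ell_2$, let $I$ be its unit ball with the weak topology, and let $f_i(x):=2\langle i,x\rangle-\|x\|$. Then $f=\|\cdot\|$ has a sharp minimum at $0$. Every finite maximum of the $f_i$ equals $-\|\cdot\|$ on a subspace of finite codimension. Hence $0$ is neither finitely stationary in the sense of [7] nor a robust local minimum of the finite maxima in the sense of [13]. Corollary 6.1 applies nevertheless.

## 7 Optimality Conditions

Consider the problem
$$\text{Minimize }f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ (i\in I),\qquad x\in\Omega_i\ (i\in I').\tag{17}$$
Here $I$ and $I'$ are disjoint compact spaces, possibly empty, which do not contain $0$. The functions $f_0,f_i:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, and $i\mapsto f_i(x)$ is upper semicontinuous on $I$ for each $x$. The collection $\{\Omega_i\}_{i\in I'}$ is compactly indexed.

Let $\bar x$ be a local solution with finite value, normalized by $f_0(\bar x)=0$. Put $C_i:=\operatorname{epi}f_i$ for $i\in I\cup\{0\}$, and $C_i:=\Omega_i\times\mathbb R$ for $i\in I'$.

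**Theorem 7.1** *Under these assumptions, for any $\varepsilon>0$, there exist a finite set $J\subset\{0\}\cup I\cup I'$, points $(x_i,\mu_i)\in C_i\cap B_\varepsilon(\bar x,0)$ and normals $(x_i^*,-\lambda_i)\in N^F_{C_i}(x_i,\mu_i)$ with $\lambda_i\ge0$ $(i\in J)$ such that*
$$\sum_{i\in J}(\|x_i^*\|+\lambda_i)=1\quad\text{and}\quad\Big\|\sum_{i\in J}x_i^*\Big\|<\varepsilon.\tag{18}$$

For $i\in I'$, this means that $\lambda_i=0$ and $x_i^*\in N^F_{\Omega_i}(x_i)$. For the other indices, $x_i^*\in\lambda_i\partial^Ff_i(x_i)$ if $\lambda_i>0$, and $x_i^*$ is a singular Fréchet subgradient if $\lambda_i=0$.

*Proof* If $(x,s)\in\bigcap_iC_i$ and $s<0$, then $x$ is feasible and $f_0(x)<0$. This cannot happen for $x$ near $\bar x$. So $(0,-1)$ is a Fréchet normal to $\bigcap_iC_i$ at $(\bar x,0)$.

Apply Theorem 6.1(i) with $\varepsilon':=\min\{\varepsilon/4,1/2\}$. The resulting normals $(x_i^*,-\lambda_i)$ have $\lambda_i\ge0$, because each $C_i$ is stable under upward translations. Writing $\Sigma:=\sum_{i\in J}(\|x_i^*\|+\lambda_i)$, we obtain
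$$\lambda+\Sigma=1,\qquad\Big\|\sum_{i\in J}x_i^*\Big\|+\Big|\lambda-\sum_{i\in J}\lambda_i\Big|<\varepsilon'.$$
Then $\lambda<\Sigma+1/2$, so $\Sigma>1/4$. Dividing the normals by $\Sigma$ gives (18). $\square$

The *Fréchet normal constraint qualification* [7, Definition 6.5] requires an $\alpha>0$ such that $\|\sum_{i\in J}x_i^*\|\ge\alpha\sum_{i\in J}\lambda_i$ for all finite $J\subset I$ and all Fréchet normals $(x_i^*,-\lambda_i)$ to $\operatorname{epi}f_i$ at points of a fixed neighborhood of $(\bar x,0)$.

**Corollary 7.1** *Suppose in addition that $I'=\emptyset$, that the functions $f_i$ $(i\in I\cup\{0\})$ are uniformly Lipschitz near $\bar x$, and that the Fréchet normal constraint qualification holds. Then, for any $\varepsilon>0$, there exist a finite set $J\subset I$, points $x_i\in B_\varepsilon(\bar x)$, subgradients $x_i^*\in\partial^Ff_i(x_i)$ $(i\in J\cup\{0\})$ and numbers $\lambda_i\ge0$ $(i\in J)$ such that*
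$$|f_i(x_i)|\le\varepsilon\quad(i\in J),\qquad\Big\|x_0^*+\sum_{i\in J}\lambda_ix_i^*\Big\|<\varepsilon.$$

*Proof* The point $\bar x$ is a local minimizer of $\sup_{i\in I\cup\{0\}}f_i$, with value $0$. Apply Corollary 6.1 with $x^*=0$ and a small $\varepsilon'\le\alpha/2$. Put $\lambda_0:=0$ if the index $0$ does not occur.

If $l$ is a common Lipschitz modulus, the constraint qualification gives $\alpha(1-\lambda_0)\le l\lambda_0+\alpha/2$. Hence $\lambda_0\ge\alpha/(2\alpha+2l)$, and it remains to divide by $\lambda_0$. $\square$

Compactness of the index space cannot be omitted from Theorem 7.1, even for linear data.

**Example 7.1** In the Asplund space $c_0$, with coordinates $x_0,x_1,\dots$, minimize $x_0$ subject to $x_n-x_0\le0$ $(n\ge1)$. Every feasible point has $x_0\ge0$, so $0$ is a solution.

With $\Lambda:=\sum_{n\ge1}\lambda_n$, the equality in (18) reads $2\lambda_0+3\Lambda=1$. The norm in (18) equals $|\lambda_0-\Lambda|+\Lambda$, which is at least $1/5$. So (18) fails for $\varepsilon\le1/5$. Adding the redundant limiting constraint $-x_0\le0$ compactifies the index space and restores (18).

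## 8 Concluding Remarks

For closed sets depending inner semicontinuously on a compact index, the approach of [6, 7] through finite subcollections controls the whole collection exactly when the space is Asplund or the index space is scattered. In Asplund spaces, it then applies to all Fréchet normals and all local solutions.

We have not estimated the number of indices involved, so our statements correspond to those of [7] without a gauge function. We also leave open whether Corollary 5.1(b) remains true for connected index spaces when $X$ is separable, contains no copy of $\ell_1$ and is not Asplund.
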